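# On the Cost of Confining a Prior to the True Regression Model

Claude

*Autonomous unpublished manuscript*

*Sul Costo di Confinare la Distribuzione Iniziale al Vero Modello di Regressione*

**Riassunto:** Nella regressione gaussiana con disegno aleatorio, una mistura di distribuzioni iniziali su più ellissoidi può fare meglio di ogni distribuzione concentrata sull'ellissoide vero? Se la legge della covariata è incognita e arbitraria, la risposta è affermativa. Le velocità ottenibili restando nel modello vero sono esattamente quelle dettate dalla sua entropia nella norma uniforme, il che può costare mezza derivata. Un'unica mistura raggiunge invece la velocità minimax, uniformemente rispetto al disegno e per ogni grado intero di regolarità. Nei casi di perdita, ciò richiede di rinunciare a selezionare il modello giusto.

**Keywords:** Bayesian adaptation, metric entropy, model selection, unknown design.

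## 1. Introduction

A statistician who knows that a regression function lies in a given class will naturally put the prior on that class. One who has only a list of candidate classes will mix priors over the list. The theory of Bayesian adaptation aims to show that the second does as well as the first. We ask whether the second can do *strictly better*.

The data $Z^n$ are $n$ independent copies of $(X,Y)$, where
$$Y=r_0(X)+\xi .$$
The covariate $X$ has an unknown Lebesgue density $f$ on $[0,1]$. The error $\xi$ is independent of $X$ and centred Gaussian, with a known variance that we scale to one. Loss is measured by the norm $\|\cdot\|_f$ of $L_2(f)$. Let $\{\phi_j\}$ be an orthonormal system in $L_2[0,1]$ with $|\phi_j|\le L$. For $r=\sum_j r_j\phi_j$ put $|r|_s^2=\sum_j j^{2s}r_j^2$, and for $s>1/2$ define the uniformly bounded class
$$\mathcal R_s(Q)=\{r:|r|_s^2<Q\}.$$
Write $\epsilon_{n,\alpha}=n^{-\alpha/(2\alpha+1)}$, so that $\epsilon_{n,p}$ is the minimax rate on $\mathcal R_p(Q)$ under the uniform design. Priors depend on neither $n$ nor $f$, and $\hat r_n$ is the posterior mean.

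Scricciolo (n.d.) considers, under the uniform design, mixtures $\sum_q w_q\Pi_q$ over integers $q$, with each $\Pi_q$ truncated to $\mathcal R_q(Q)$. As in Belitser and Ghosal (2003) and Huang (2004), the benchmark is the rate available when the true index is known. The earlier result closest to ours is that of Zhao (2000) for the white noise model: Gaussian priors supported by the Sobolev space miss the minimax rate, but a sieve prior on that space attains it. See also Shen and Wasserman (2001). For random designs, van der Vaart and van Zanten (2011), Tang *et al.* (2024) and Rosa (2025) give upper bounds for particular families of priors. Robins and Ritov (1997) show that ignoring the design can be costly in estimating a functional. We know of no earlier characterization of what all priors on the true model can achieve.

We show that a prior on $\mathcal R_p(Q)$ can attain $\epsilon_{n,\alpha}$ under every design if and only if the *sup-norm* entropy of $\mathcal R_p(Q)$ is $O(\delta^{-1/\alpha})$. For some systems this limits every such prior to $\epsilon_{n,p-1/2}$. Yet a single mixture over the list attains $\epsilon_{n,p}$ for all $p$ and all designs, with no logarithmic factor. We also find how much smoothness the support of the prior must give up in the worst case: exactly $1/(4p)$ of a derivative. Section 2 contains the results and proofs, and Section 3 discusses their scope.

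## 2. Main Results

Fix an integer $p\ge1$ and $Q>0$. Let $\Theta$ be the set of pairs $(f,r_0)$ with $f\ge1/2$ and $r_0\in\mathcal R_p(Q)$, metrized by the $L_1$ norm and $|\cdot|_p$. It is open in a complete metric space, hence a Baire space. A property is *generic* if it holds outside a meagre subset of $\Theta$. Define
$$\Delta_{n,p}(\Pi)=\sup_f\ \sup_{r_0\in\mathcal R_p(Q)}\mathbb E\int\|r-r_0\|_f^2\,d\Pi(r|Z^n),$$
where $f$ ranges over all densities. By Jensen's inequality, this also bounds the risk of $\hat r_n$. We write $R_n(r)$ for the likelihood ratio of $r$ to $r_0$, and $L_n=\int R_n\,d\Pi$. Positive constants $c,C$ may change from line to line.

Two standard facts will be needed. The first is
$$\mathrm{KL}(\rho\|\mu)\ge\rho(A)\log\{1/\mu(A)\}-\log2. \tag{1}$$
The second is a bound in the style of Barron and Cover (1991) and Zhang (2006). Let $\Pi=\sum_i\pi_i\delta_{g_i}$, with $r_0$ and the $g_i$ uniformly bounded and $\Sigma=\sum_i\sqrt{\pi_i}<\infty$. With $d_i=\|g_i-r_0\|_f$,
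$$\mathbb E\int\|r-r_0\|_f^2\,d\Pi(r|Z^n)\le C\inf_i\{d_i^2+n^{-1}\log(\Sigma/\pi_i)\}, \tag{2}$$
where $C$ depends only on the uniform bound. Indeed,
$$\mathbb E\sqrt{R_n(g_i)}=\Big(\int e^{-(g_i-r_0)^2/8}f\Big)^n\le e^{-cnd_i^2}.$$
The posterior weights satisfy $\hat\pi_i\le\sqrt{\hat\pi_i}$, so Jensen's inequality gives
$$cn\sum_i\hat\pi_id_i^2\le\log\sum_i\sqrt{\pi_iR_n(g_i)}\,e^{cnd_i^2}-\tfrac12\log L_n .$$
Now take expectations and use $\mathbb E[-\log L_n]\le\log(1/\pi_i)+nd_i^2/2$.

**Theorem 1** *For $\alpha>0$, the following are equivalent.*

(a) *$\log N(\delta,\mathcal R_p(Q),\|\cdot\|_\infty)=O(\delta^{-1/\alpha})$ as $\delta\to0$, where $N$ is the covering number.*

(b) *Some prior on $\mathcal R_p(Q)$ has $\Delta_{n,p}(\Pi)=O(\epsilon_{n,\alpha}^2)$.*

(c) *For some $Q'$, some prior on $\mathcal R_p(Q')$ has $\mathbb E\|\hat r_n-r_0\|_f^2=O(\epsilon_{n,\alpha}^2)$ at each point of a non-meagre subset of $\Theta$.*

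(d) *Some prior on a uniformly bounded class satisfies*
$$\liminf_n\ \mathbb E\,\Pi\big(r\in\mathcal R_p(Q'):\|r-r_0\|_f\le M\epsilon_{n,\alpha}\,\big|\,Z^n\big)>0$$
*at each point of a non-meagre subset of $\Theta$, with $M$ and $Q'$ allowed to depend on the point.*

*Proof.* Write $\epsilon_n=\epsilon_{n,\alpha}$. Under (a) we use a net prior, as in Ghosal *et al.* (2000). List the points of minimal sup-norm $2^{-k}$-nets in $\mathcal R_p(Q)$, for $k=1,2,\dots$ in turn, and take $\pi_i\propto i^{-3}$. By (2), $\Delta_{n,p}(\Pi)\le C\inf_k(4^{-k}+2^{k/\alpha}/n)$, which proves (b). Jensen's and Markov's inequalities show that (b) implies (c) and (d). The converses take four steps.

*Step 1: limiting designs.* Replace $X$ by $(\phi_j(X))_j\in[-L,L]^{\mathbb N}$. Let $S$ be the support of this sequence, in the product topology, when $X$ is uniform. For $s>1/2$, each $r\in\mathcal R_s(Q')$ becomes a continuous function $r(v)=\sum_jr_jv_j$ on the compact set $S$, and $\|r\|_\infty=\max_S|r|$.

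Any probability $P$ on $S$ can serve as a design, with norm $\|\cdot\|_P$. It is a weak limit of designs that come from densities. To see this for a point mass, take $X$ uniform on the preimage of a small neighbourhood of the point; the general case follows by mixing.

Every nonempty open subset of $\Theta$ contains, for suitable $f_*$, $r_*$ and $\eta\in(0,1/2)$, all pairs $((1-\eta)f_*+\eta g,\ r_*+h)$ with $g$ a density and $|h|_p\le\eta$. Indeed, if it contains $(f_1,r_*)$, take $\eta$ small and $(1-\eta)f_*=(1-2\eta)f_1+\eta$. Let $P_*$ be the design induced by $f_*$. An inequality that holds on the open set and survives weak limits then holds at all pairs
$$\big((1-\eta)P_*+\eta P,\ r_*+h\big),\qquad P\text{ a probability on }S,\quad|h|_p\le\eta. \tag{3}$$

Call a prior $\Pi$ on $\mathcal R_s(Q')$, $1/2<s\le p$, *$\alpha$-flexible* if there are $r_*\in\mathcal R_p(Q)$, $\eta\in(0,1/2)$ and $C$ with the following property. For all $P$ on $S$, $|h|_p\le\eta$ and $0<\delta\le1$, some probability $\rho$ satisfies
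$$\mathrm{KL}(\rho\|\Pi)\le C\delta^{-1/\alpha},\qquad\Big\|\int r\,d\rho-r_*-h\Big\|_P\le\delta. \tag{4}$$

*Step 2: the risk bound in* (c) *implies flexibility.* For later use we allow the prior to be on any $\mathcal R_s(Q')$ with $1/2<s\le p$. Put $a=2\alpha/(2\alpha+1)$.

Under a design $P$, the risk is the $P^{n+1}$-integral of a bounded function that is jointly continuous in the covariates and $r_0$. So the condition that the risk be at most $A(n+1)^{-a}$ for all $n\ge0$ is closed and survives weak limits. By (c), for some integer $A$ it holds on a nonempty open subset of $\Theta$, and hence at all pairs (3).

Fix $P$ and $r_0=r_*+h$, and let $\bar P=(P+P_*)/2$. No constant below depends on $P$ or $h$. We observe independent *blocks* of data. Block $t$ has a site $W_t\sim\bar P$ and a Poisson$(\eta)$ number of observations at $W_t$. It also has a Poisson$(1-\eta)$ number of observations at independent draws from $P_*$. Let $b_t(v)$ and $\tau_t(v)$ be the posterior mean and variance of $(r-r_0)(v)$ after $t$ blocks.

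Given $W_1,\dots,W_t$, the pooled data are, up to order, a sample of Poisson$(t)$ size $T$ from a design of the form (3), with the empirical measure of the sites in place of $P$. Also $\mathbb E(T+1)^{-a}\le\{\mathbb E(T+1)^{-1}\}^a\le t^{-a}$. By exchangeability of the blocks,
$$\mathbb E\,b_t(W_t)^2=\mathbb E\,\frac1t\sum_{i\le t}b_t(W_i)^2\le C\epsilon_t^2. \tag{5}$$

This bound also controls the posterior variance. Condition on the first $t-1$ blocks and on $W_t=v$. With probability $1/e$ block $t$ is empty, and $b_t(v)=b_{t-1}(v)$. With probability $\eta/e$ it consists of one observation at $v$, with error $\xi$. Then $b_t(v)=\psi(\xi)$ is the mean of the bounded variable $\theta=(r-r_0)(v)$ under the previous posterior tilted by $e^{\theta\xi-\theta^2/2}$.

The derivative $\psi'(\xi)$ is the tilted variance. For $|\xi|\le1$ the normalized tilt is bounded below, so $\psi'(\xi)\ge c\,\tau_{t-1}(v)$. Thus $\psi(\xi)-\psi(-\xi)\ge2c\,\xi\,\tau_{t-1}(v)$ on $[0,1]$, and $\mathbb E\psi(\xi)^2\ge c\,\tau_{t-1}(v)^2$. With (5), this gives
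$$\mathbb E\int(b_{t-1}^2+\tau_{t-1}^2)\,d\bar P\le C\epsilon_t^2. \tag{6}$$

Let $\tilde L_t$ be the integrated likelihood ratio after $t$ blocks. Suppose that block $t$ has covariates $v_1,\dots,v_k$ and error vector $\xi$, with $k\ge1$. Then $\ell=\tilde L_t/\tilde L_{t-1}$ is the average, under the previous posterior, of
$$G(\theta)=e^{\langle\theta,\xi\rangle-|\theta|^2/2},\qquad\theta_i=(r-r_0)(v_i).$$
Put $J=k+\sum_i|\xi_i|$. On the centred cube in which $\theta$ lies, both $1/G$ and the norm of the Hessian of $G$ are at most $e^{CJ}$. Taylor's formula at zero and the boundedness of $b_{t-1}$ give
$$1/\ell\le e^{CJ},\qquad|\ell-1|\le e^{CJ}\sum_i\big(|b_{t-1}(v_i)|+\tau_{t-1}(v_i)\big).$$
Since $\mathbb E_\xi\ell=1$ and $-\log\ell\le(1-\ell)+(1-\ell)^2/\ell$,
$$\mathbb E_\xi[-\log\ell]\le e^{Ck}\sum_i(b_{t-1}^2+\tau_{t-1}^2)(v_i).$$
Given the two Poisson counts, each $v_i$ is independent of the earlier blocks and has law $\bar P$ or $P_*\le2\bar P$. Moreover, $k$ is Poisson$(1)$ and has all exponential moments. Hence (6) yields
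$$\mathbb E[-\log\tilde L_n]\le C\sum_{t\le n}\epsilon_t^2\le Cn\epsilon_n^2 .$$
This is the chain rule of Barron (1987), used in the opposite direction.

Let $\rho$ be the expected posterior after $n$ blocks. Generate the data under $r_0$ and then draw $r$ from the posterior. The resulting joint law has density $1/\tilde L_n$ with respect to the Bayesian joint law. Passing to the marginals of $r$,
$$\mathrm{KL}(\rho\|\Pi)\le\mathbb E[-\log\tilde L_n]\le C\epsilon_n^{-1/\alpha}.$$
By (6), $\|\int r\,d\rho-r_0\|_P=\|\mathbb Eb_n\|_P\le C\epsilon_n$. The least $n\ge1$ with $C\epsilon_n\le\delta$ gives (4).

*Step 3:* (d) *yields a flexible prior on some $\mathcal R_p(Q')$.* Take a point at which (d) holds, with $Q'$ enlarged to an integer. Replacing $\Pi$ by $\Pi'=\Pi(\cdot|\mathcal R_p(Q'))$ only increases the probability in (d). Write the new probability as $U_n/L_n$, and let $\pi(\delta)=\Pi'(\|r-r_0\|_f\le\delta)$. For some $c>0$ and all large $n$, we have $\mathbb P(U_n\ge cL_n)\ge2c$. In particular, $\pi(\delta)>0$ for all $\delta>0$.

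We iterate a comparison of the kind used by Castillo (2008). We have $\mathbb EU_n=\pi(M\epsilon_n)$ and $\log L_n\ge\log\pi(\delta)+\Lambda$, where $\Lambda$ is the prior average of $\log R_n$ over the ball of radius $\delta$. Also
$$\mathbb E|\Lambda|\le n\delta^2/2+\sqrt n\,\delta\le n\delta^2+1 .$$
Outside an event of probability at most $3c/2$, therefore, $U_n\le2\pi(M\epsilon_n)/c$ and $\Lambda\ge-(n\delta^2+1)/c$. It follows that
$$\pi(M\epsilon_n)\ge\tfrac12c^2\,\pi(\delta)\,e^{-(n\delta^2+1)/c}.$$
Take $n=2^k$ and $\delta=M\epsilon_{n/2}$, and multiply over large $k$. The exponents grow geometrically, so for some integer $A$,
$$\pi(\delta)\ge\exp(-A\delta^{-1/\alpha}),\qquad0<\delta\le1. \tag{7}$$

For fixed $(A,Q')$, the reverse Fatou lemma shows that (7) is a closed condition and survives weak limits. Countably many such conditions cover a non-meagre set, so one of them holds at all pairs (3). Conditioning $\Pi'$ on the ball of radius $\sqrt\eta\,\delta$ gives the measure $\rho$ in (4).

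*Step 4: a flexible prior on $\mathcal R_p(Q')$ implies* (a). Identify $r$ with $z=(j^pr_j)_j\in\ell_2$. Let $\Phi(v)=(j^{-p}v_j)_j$, and let $K$ be the closed convex hull of $\pm\Phi(S)$, a compact set. Then
$$r(v)=\langle z,\Phi(v)\rangle,\qquad\|r\|_\infty=\max_{y\in K}\langle z,y\rangle .$$
The prior law $\nu$ of $u=z-z_*$ is carried by a centred ball of some radius $R\ge\eta$. Put $H_y=\{u:\langle u,y\rangle\ge\eta|y|/2\}$. We claim that
$$\nu(H_y)\ge\exp(-C|y|^{-1/\alpha}),\qquad y\in K\setminus\{0\}. \tag{8}$$

First let $y=\sum_i\pm\lambda_i\Phi(v_i)$ be a finite convex combination, and let $P=\sum_i\lambda_i\delta_{v_i}$. Then $|\langle z,y\rangle|\le\|r\|_P$ for every $r$. Apply (4) with $h$ corresponding to $\eta y/|y|$ and with $\delta=\min(1,\eta|y|/4)$. This gives $\int\langle u,y\rangle\,d\rho\ge3\eta|y|/4$. As $\langle u,y\rangle\le R|y|$, we get $\rho(H_y)\ge\eta/(4R)$, and (1) gives (8). The reverse Fatou lemma extends (8) to the closure.

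We now cover $K$ by a randomized form of greedy approximation (compare Jones, 1992). Set
$$\kappa=\frac{\eta}{8R^2},\qquad\vartheta=\Big(1-\frac{3\eta^2}{64R^2}\Big)^{1/2},\qquad t_i=\vartheta^i\max_{y\in K}|y| .$$
Let $u_0,u_1,\dots$ be independent with law $\nu$. Start from $x_0=0$, and let $x_{i+1}$ be the metric projection of $x_i+\kappa t_iu_i$ onto $K$.

Fix $y\in K$ and suppose that $|y-x_i|\le t_i$. If $|y-x_i|\le t_i/2$, then $|y-x_{i+1}|\le5t_i/8\le t_{i+1}$. Otherwise apply (8) to $(y-x_i)/2\in K$. With conditional probability at least $\exp(-Ct_i^{-1/\alpha})$ we have $\langle u_i,y-x_i\rangle\ge\eta t_i/4$, and then
$$|y-x_{i+1}|^2\le t_i^2(1-\kappa\eta/2+\kappa^2R^2)=t_{i+1}^2 .$$
Summing the geometric series gives $\mathbb P(|y-x_k|\le t_k)\ge\exp(-Ct_k^{-1/\alpha})$. The law of $x_k$ does not depend on $y$, so this bounds the number of disjoint $t_k$-balls centred in $K$. Hence $\log N(t,K,|\cdot|)\le Ct^{-1/\alpha}$ for small $t$.

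Finally we use the duality theorem of Artstein *et al.* (2004, Theorem 1). There are universal constants $c_1,c_2$ such that, for every symmetric convex body $K'\subset\mathbb R^d$ and every $t>0$,
$$\log N\big(D,c_1t(K')^\circ\big)\le c_2\log N(K',tD).$$
Here $D$ is the Euclidean unit ball, $(K')^\circ$ is the polar body, and $N(A,B)$ counts the translates of $B$ needed to cover $A$.

Apply this at scale $2t$, with $K'$ the sum of $tD$ and the projection of $K$ on the first $d$ coordinates. The projection of $\mathcal R_p(Q)$ is then covered by $\exp(Ct^{-1/\alpha})$ sup-norm balls of radius $Ct$, uniformly in $d$. The remaining coordinates contribute at most $L\sqrt Q\,d^{1/2-p}$ in sup-norm. Taking $d$ large proves (a). $\square$

We turn to mixtures. To give $\mathcal R_1(Q)$ a predecessor in the list, define $\mathcal R_0(Q)=\{r:\|r\|_\infty\le2L\sqrt Q\}$, which contains it. Let $T_f$ be the trace class matrix with entries $(ij)^{-p}\int\phi_i\phi_jf$, and put $\Gamma_f(m)=\log\det(I+mT_f)$.

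**Theorem 2** *There are priors $\Pi_q$ on $\mathcal R_q(Q)$, $q=0,1,\dots$, with the following property. Let $\Pi=\sum_qw_q\Pi_q$, with any positive weights summing to one. For every integer $p\ge1$ there is $C$ such that, for all $n$, all $f$ and all $r_0\in\mathcal R_p(Q)$,*
$$\mathbb E\int\|r-r_0\|_f^2\,d\Pi(r|Z^n)\le C\inf_{m=2,3,\dots}\Big\{\frac1m+\frac{\Gamma_f(m)+\log m}{n}\Big\}. \tag{9}$$
*In particular, $\Delta_{n,p}(\Pi)=O(\epsilon_{n,p}^2)$.*

*Proof.* We construct finite nets that serve many designs at once. The Gaussian computation is familiar from Seeger *et al.* (2008). Passing from a random net to a fixed one by sampling follows Beimel *et al.* (2014).

Fix $\gamma\in[0,1]$ and integers
$$m\ge2,\qquad d=\lceil m^{1/(2p-1)}\rceil,\qquad k\ge16\sum_{j=2}^dj^{-2\gamma}.$$
Note that $2\le d\le m$. Vectors are indexed by $2,\dots,d$. Call $(T,u)$ *admissible* if $T$ is positive semidefinite, $\operatorname{tr}T\le1$, $\log\det(I+mT)\le k$ and $|u|\le1$.

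For such a pair, let $\mu=\mathrm N(0,I/k)$ and $\rho=\mathrm N(u,k^{-1}(I+mT)^{-1})$. Then
$$\mathrm{KL}(\rho\|\mu)\le\tfrac12\{k|u|^2+\log\det(I+mT)\}\le k .$$
Since $x/(1+x)\le\log(1+x)$, the $\rho$-mean of $(z-u)^\top T(z-u)$ is at most $1/m$. That of $\sum_jj^{-2\gamma}(z_j-u_j)^2$ is at most $1/16$. By Markov's inequality and the triangle inequality, the event
$$(z-u)^\top T(z-u)\le4/m,\qquad\Big(\sum_jj^{-2\gamma}z_j^2\Big)^{1/2}<2^{-\gamma}+\tfrac12 \tag{10}$$
has $\rho$-probability at least $1/2$. By (1), its $\mu$-probability is at least $e^{-2k}/4$.

The admissible pairs lie in a Euclidean ball of radius $\sqrt2$ and dimension at most $m^2$. They therefore contain an $m^{-3}$-net of size at most $(Cm^3)^{m^2}$. By a union bound, some list of $\lceil Cm^3e^{2k}\rceil$ draws from $\mu$ contains a solution of (10) for every pair in this net.

Let $\mathcal Z$ consist of the listed vectors that satisfy the second condition in (10). They have $|z|\le3m/2$, so $|z-u|\le2m$. Moving an admissible pair by at most $m^{-3}$ thus changes the quadratic form by at most $4/m+4/m^2$. Hence every admissible pair has some $z\in\mathcal Z$ with $(z-u)^\top T(z-u)\le10/m$.

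Let $\mathcal N_{m,k}$ be the set of functions
$$r=x\phi_1+\sqrt{Q-x^2}\,\sum_{j=2}^dj^{-p}z_j\phi_j,\qquad z\in\mathcal Z,\quad mx\in\mathbb Z,\quad x^2<Q.$$
It has at most $C_0m^4e^{2k}$ elements, with $C_0\ge1$ depending only on $Q$. Each element satisfies
$$|r|_{p-\gamma}<(2^{-\gamma}+\tfrac12)\sqrt Q. \tag{11}$$

Given $r_0\in\mathcal R_p(Q)$, round its first coefficient towards zero to obtain $x$, and set $u_j=j^pr_{0j}/\sqrt{Q-x^2}$. Let $T$ be the submatrix of $T_f/L^2$ indexed by $2,\dots,d$. If $\Gamma_f(m)\le k$, then $(T,u)$ is admissible, because $L\ge1$. Bounding the first coordinate, the middle coordinates and the tail in turn gives
$$\min_{r\in\mathcal N_{m,k}}\|r-r_0\|_f\le L/m+L\sqrt{10Q/m}+L\sqrt{Q/m}. \tag{12}$$

Define $\Pi^{p,\gamma}$ by giving mass $4^{-p}(C_0m^6e^{3k})^{-2}$ to each point of each $\mathcal N_{m,k}$, and the remaining mass to the zero function. Apart from this remainder, the square roots of the masses sum to at most $2^{-p}$.

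Take $\Pi_q=\Pi^{q+1,1}$. For $q\ge1$, it is carried by $\mathcal R_q(Q)$ by (11). For $q=0$, clip the functions at $\pm2L\sqrt Q$, which preserves (12). The mixture has $\Sigma\le2$ whatever the weights. Applying (2) to the atoms of $\Pi_{p-1}$, with $k=\lceil\max(16,\Gamma_f(m))\rceil$, proves (9).

By Hadamard's inequality, uniformly in $f$,
$$\Gamma_f(m)\le\sum_j\log(1+mL^2j^{-2p})\le Cm^{1/(2p)}. \tag{13}$$
Choosing $m\asymp n^{2p/(2p+1)}$ completes the proof. $\square$

Suppose now that, for some $c>0$ and all finite sums,
$$\Big\|\sum_ja_j\phi_{2j}\Big\|_\infty\ge c\sum_j|a_j|. \tag{14}$$
This holds for the Rademacher system. By Sidon's theorem on lacunary series, it also holds for the trigonometric basis ordered so that $\phi_{2j}(x)=\sqrt2\cos(2\pi3^jx)$.

**Corollary 1** *Assume (14), and let $p-1/2<\alpha<p$.*

(i) *For every $Q'$ and every prior on $\mathcal R_p(Q')$, generically*
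$$\limsup_n\ \epsilon_{n,\alpha}^{-2}\,\mathbb E\|\hat r_n-r_0\|_f^2=\infty,$$
*whereas the mixture of Theorem 2 has risk $O(\epsilon_{n,p}^2)$ uniformly.*

(ii) *If a prior on a uniformly bounded class has a posterior that contracts at rate $\epsilon_{n,p}$ at every point of $\Theta$, then generically*
$$\liminf_n\ \mathbb E\,\Pi(\mathcal R_p(Q')|Z^n)=0\quad\text{for every }Q'.$$

*Proof.* For small $c'$ and all sign vectors $\omega$, the functions $c'd^{-p-1/2}\sum_{j\le d}\omega_j\phi_{2j}$ lie in $\mathcal R_p(Q)$. For $d\ge8$, the Varshamov–Gilbert bound gives at least $2^{d/8}$ sign vectors at mutual Hamming distances at least $d/8$. By (14), the corresponding functions are separated in sup-norm by a multiple of $d^{1/2-p}$. So (a) fails, and with it (c) and (d).

The failure of (c) is (i). In (ii), the expected posterior mass of $\{\|r-r_0\|_f>\epsilon_{n,\alpha}\}$ tends to zero, and the failure of (d) gives the claim. $\square$

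The weight that enters the constant in (9) is $w_{p-1}$, not $w_p$: the mixture obtains its rate from a model rougher than the true one. Part (ii) shows that this is unavoidable. It recalls the conflict between consistent selection and minimax estimation found by Yang (2005). Here, however, the conflict occurs at a fixed pair $(f,r_0)$ and costs a power of $n$.

**Ellipsoids of intermediate smoothness.** We finally determine how far outside the true model a prior has to reach.

**Theorem 3** *Let $p-1/(4p)\le s\le p$.*

(i) *For every system, some prior on $\mathcal R_s(9Q/4)$ has $\Delta_{n,p}(\Pi)=O(n^{-(2p-1)/(2s)})$.*

(ii) *For the Rademacher system, every prior on any $\mathcal R_s(Q')$ and every $a>(2p-1)/(2s)$, generically $\limsup_nn^a\,\mathbb E\|\hat r_n-r_0\|_f^2=\infty$.*

*Proof.* For (i), use $\Pi^{p,\gamma}$ with $\gamma=p-s$. By (11), it is carried by $\mathcal R_s(9Q/4)$. Since $(1-2\gamma)/(2p-1)\ge1/(2p)$, inequality (13) allows us to take $k\asymp m^{(1-2\gamma)/(2p-1)}$ in (12). Then (2) gives the bound $C(1/m+k/n)$, and we choose $m\asymp n^{(2p-1)/(2s)}$.

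For (ii), we may assume that $a=2\alpha/(2\alpha+1)$ for some $\alpha>0$. If the claim fails, the prior is $\alpha$-flexible by Step 2 of the proof of Theorem 1. Here $S=\{-1,1\}^{\mathbb N}$.

Let $I=\{d+1,\dots,2d\}$ and $\omega\in\{-1,1\}^I$. Let $P$ be uniform on the two points that equal $\pm\omega$ on $I$ and $1$ elsewhere. The functional $F_\omega(r)=\sum_I\omega_jr_j$ is half the difference of the values of $r$ at these points, so $|F_\omega(r)|\le\|r\|_P$. Take
$$h=\eta2^{-p}d^{-p-1/2}\sum_I\omega_j\phi_j,\qquad\delta=F_\omega(h)/2=\eta2^{-p-1}d^{1/2-p}.$$
Then $|h|_p\le\eta$, and the measure in (4) has $\int F_\omega(r-r_*)\,d\rho\ge\delta$. For $\lambda>0$, the Donsker–Varadhan inequality gives
$$\lambda\delta\le C\delta^{-1/\alpha}+\log\int e^{\lambda F_\omega(r-r_*)}\,d\Pi(r).$$

Average over uniform $\omega$, using Jensen's inequality and $\cosh x\le e^{x^2/2}$. Since $\sum_I(r_j-r_{*j})^2\le Cd^{-2s}$ on $\mathcal R_s(Q')$, we obtain
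$$\lambda\delta\le C\delta^{-1/\alpha}+C\lambda^2d^{-2s}.$$
Optimizing in $\lambda$ yields $d^{2s}\le C\delta^{-2/a}\le Cd^{(2p-1)/a}$, which is false for large $d$. $\square$

At $s=p$, Theorems 1 and 3 show that a suitable prior on $\mathcal R_p(Q)$ always attains $\epsilon_{n,p-1/2}$, so the exponent in Corollary 1 is sharp. As $s$ decreases, the best exponent for the Rademacher system increases. It first reaches the minimax value $2p/(2p+1)$ at $s=p-1/(4p)$.

## 3. Final Remarks

Sup-norm entropy is a familiar sufficient condition for rates that hold under every design. For priors on an ellipsoid it is also necessary, even for pointwise rates of the posterior mean. The best prior on the true model can therefore be too weak a benchmark for adaptation. A related gap between proper and improper hypothesis classes is known in private learning (Beimel *et al.*, 2010, 2014).

The loss depends on the system and on the designs allowed. For the trigonometric basis in its usual order, (a) holds with $\alpha=p$ (Birman and Solomjak, 1967), and nothing need be lost. Nor is anything lost at a bounded $f$, by (2) applied to $L_2[0,1]$-nets. Our lower bounds hold along subsequences of sample sizes, and the priors of Theorem 2 are not meant for computation.

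We have not used Theorem 1 of Scricciolo (n.d.). Its proof evaluates an expectation as though the error variance were halved, whereas under the true law the posterior numerator has mean equal to the prior mass of the set. Summability of the square roots of the prior masses takes its place in (2).
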